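# Low-Rank Bilinear π Learning With and Without Action Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilinear $\pi$ learning (Chen, Li and Wang, 2018) describes the optimal state-action distribution of a Markov decision process by a $D\times U$ coefficient matrix over state and action features. It finds an $\epsilon$-optimal policy from about $DU/\epsilon^2$ samples. We ask how many samples are needed when this matrix has rank $k$. Counting parameters suggests $k(D+U)/\epsilon^2$, which turns out to be too few. For fixed ergodicity and mixing constants, the minimax sample complexity is
$$\big(kD+U\sqrt{kD}\big)/\epsilon^2,$$
up to logarithms and a factor $(DU)^{o(1)}$. The parameter count is attained when the state features have bounded overlap. We also determine the cost of learning when the action features are not given.

## 1 Introduction

Consider an average-reward Markov decision process (MDP) with a generative model, which returns the reward and a random next state for any state-action pair. Chen, Li and Wang (2018) model the optimal state-action distribution as $\mu^*=\Phi\tilde\mu\Psi^\top$, where $\Phi$ holds $D$ state features and $\Psi$ holds $U$ action features. Their algorithm treats $\tilde\mu$ as a vector of length $DU$, and its sample complexity is proportional to that length.

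The rank of the matrix $\tilde\mu$ has a direct meaning. It is at most $k$ if the optimal policy uses only $k$ of the action features, or $k$ unknown mixtures of them. It is also at most $k$ if a good set of $k$ action features exists but is unknown, so that one must take $\Psi=I$. How much does low rank save?

Matrix completion does not answer this question. No entry of $\tilde\mu$ can be sampled, and the transition and $Q$ matrices may have full rank. Moreover, an action can be optimal on a large set of states that the features cannot describe. A learner has to tell such actions from the useful ones.

**Contributions.** We work under the assumptions of Chen et al. (2018), with ergodicity constant $\tau$ and mixing time $t_{mix}$.

- We give an algorithm that finds an $\epsilon$-optimal bilinear policy from $\tilde{\mathcal O}\big(\tau^3t_{mix}^2(kD+U\sqrt{kD})/\epsilon^2\big)$ samples. For state aggregation and other features of bounded overlap, the dimension factor improves to $k(D+U)$. The algorithm tolerates approximation error and needs no eigenvalue condition on $\Phi$.
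- We prove that every algorithm needs $\Omega\big(t_{mix}(kD+U\sqrt{kD}\,(DU)^{-o(1)})/\epsilon^2\big)$ samples when $k\ge2$. For example, a rank-two $n\times n$ model has $\Theta(n)$ parameters and $n^2$ entries, and its sample complexity is $n^{3/2+o(1)}$.

The two bounds match in their exponents of $D$, $U$, $k$ and $\epsilon$. They do not match in $\tau$ and $t_{mix}$.

**Notations.** We write $x_\pm=\max(\pm x,0)$, and $\|\cdot\|_{1,1}$ for the entrywise $\ell_1$ norm. The symbol $\mathbf E_s$ denotes the average over a uniformly random state. The notation $\tilde{\mathcal O}$ hides logarithms of $D$, $U$, $\tau$, $t_{mix}$ and of the inverse accuracy and failure probability.

## 2 Preliminaries

### 2.1 Average-Reward MDP

An MDP has $S$ states, $A$ actions, transition probabilities $P_a(s,s')$ and rewards $r_a(s)\in[0,1]$. All stationary policies will be ergodic. A policy $\pi$ has stationary state distribution $\nu^\pi$, state-action distribution $\mu^\pi$ and average reward $\bar v^\pi$. We write $\mu^*$ for the distribution of an optimal policy. The Bellman equation is
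$$\bar v^*+v^*(s)=\max_a\{r_a(s)+P_av^*(s)\}.$$
By stationarity, every vector $v$ satisfies
$$\mathbf E_{\mu^\pi}[r_a(s)+P_av(s)-v(s)]=\bar v^\pi. \tag{1}$$

### 2.2 A Concentration Inequality

Let $Y_t\in[0,b]$ be adapted, with conditional means $y_t$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy
$$\sum Y_t\le 2\sum y_t+b\iota,\qquad \sum y_t\le2\sum Y_t+2b\iota. \tag{2}$$
This is Ville's inequality for the supermartingales $\exp\sum(Y_t-2y_t)/b$ and $\exp\sum(y_t/2-Y_t)/b$.

## 3 Low-Rank Bilinear Models

### 3.1 Features and Realizability

**Assumption 1** (Features). *The columns $\phi_1,\dots,\phi_D$ of $\Phi$ are linearly independent distributions on states. The columns $\psi_1,\dots,\psi_U$ of $\Psi$ are linearly independent distributions on actions.*

**Definition 1** (Rank-$k$ Realizability). *An MDP is rank-$k$ realizable if $v^*=\Phi\tilde v$ and $\mu^*=\Phi\tilde\mu\Psi^\top$ for some $\tilde v$ and some $\tilde\mu\ge0$ of rank at most $k$.*

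Throughout, $k\le\min(D,U)$. The rank is used only through the following elementary fact.

**Lemma 1.** *Let $\tilde\mu\ge0$ be nonzero, with rank at most $k$ and row sums $\theta_i$. Put $\kappa_u=\max_{i:\theta_i>0}\tilde\mu_{iu}/\theta_i$. Then $\sum_u\kappa_u\le k$.*

*Proof.* Form the $U\times U$ matrix whose $u$-th row is a normalized row of $\tilde\mu$ attaining $\kappa_u$. It is stochastic and has rank at most $k$. Hence it has at most $k$ nonzero eigenvalues, each of modulus at most one. Its trace is $\sum_u\kappa_u$. □

### 3.2 The Cost of Screening an Action Feature

Let $B_i=S\|\phi_i\|_\infty\ge1$, and define
$$\chi=k+\min_{\bar B\ge0}\Big\{\bar B+k\sum_{i:B_i>\bar B}\frac1{B_i}\Big\}. \tag{3}$$
The two terms in the minimum correspond to two ways of screening an action feature. State features with small $B_i$ can share one uniform sample of states. State features with large $B_i$ each carry little stationary mass, so they can be subsampled.

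Taking $\bar B=\sqrt{kD}$ gives $\chi\le3\sqrt{kD}$. If each state lies in the support of $\mathcal O(1)$ features, then $\bar B=0$ gives $\chi=\mathcal O(k)$, because $1/B_i\le|\mathrm{supp}\,\phi_i|/S$.

## 4 Low-Rank π Learning

### 4.1 The Algorithm

The algorithm first finds a value function that few actions can improve upon. It then covers the state space by feature pairs whose Bellman residual is not too negative. The parameters are specified in Section 5.1.

Let $H=4t_{mix}+1$ and $\mathcal V=\{v\in\mathrm{span}(\mathbf 1,\phi_1,\dots,\phi_D):\|v\|_\infty\le2t_{mix}\}$. For $v\in\mathcal V$ and $\rho\in[0,1]$, define
$$g_{v,\rho}(s,u)=\tfrac1H\,\mathbf E\big[r_a(s)+v(s')-v(s)-\rho\big],\qquad a\sim\psi_u,\quad s'\sim P_a(s,\cdot).$$

A **probe** at $(s,u)$ draws $\eta$ uniformly from $[0,1]$. If $\eta<\alpha$, it does nothing. Otherwise it samples $\lceil32\iota/\eta^2\rceil$ transitions and forms the empirical version $\hat g_{v,\rho}$ of $g_{v,\rho}(s,u)$, which is affine in $v$. The probe is *high* if $\hat g_{v,\rho}>\eta$ and *low* if $\hat g_{v,\rho}<-\eta$.

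**Algorithm 1** Value Step, for a given $\rho$

1. Set $\mathcal K=\mathcal V$ and $y=\mathbf 1\in\mathbb R^U$.
2. For $t=1,\dots,T$:
   - Let $v_t$ be the centroid of $\mathcal K$, and let $q_t(u)=\frac{y_u}{2\|y\|_1}+\frac1{2U}$.
   - Draw $s$ uniformly and $u\sim q_t$. Probe $(s,u)$ with $(v_t,\rho)$.
   - If the probe is high, intersect $\mathcal K$ with $\{v:\hat g_{v,\rho}\le\hat g_{v_t,\rho}\}$ and multiply $y_u$ by $\exp\frac1{2Uq_t(u)}$.
3. Reject $\rho$ if more than $M$ probes were high. Otherwise accept it and return $\hat v=\frac1T\sum_tv_t$.

We run Algorithm 1 at $\rho=1$ and then bisect $[0,1]$ down to length $\alpha$. An accepted midpoint becomes the upper endpoint, and a rejected one becomes the lower endpoint. Let $\hat\rho$ be the final upper endpoint and $\hat v$ its value function. All later probes use $(\hat v,\hat\rho)$.

Let $\bar B$ attain the minimum in (3), and call $i$ *wide* if $B_i\le\bar B$. Divide the indices with $\bar B<B_i\le CD/\alpha$ into groups $I_j$ according to $2^j\le B_i<2^{j+1}$. Discard the other indices. Put $\bar\phi_i=\phi_i/\|\phi_i\|_\infty$.

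The second step maintains a function $w$ on states, a matrix $\hat\mu$ and a price $\lambda$. We write $\gamma_i=\lambda\phi_i^\top w$, always with the current $w$. A pair $(i,u)$ with estimate $\hat p_{iu}$ *passes* if $\gamma_i\ge\alpha$ and $\hat p_{iu}\le3\gamma_i$. To *add* the pair is to increase $\hat\mu_{iu}$ by $1/B_i$ and multiply $w$ pointwise by $1-\bar\phi_i$.

**Algorithm 2** Policy Step

1. Set $w=\mathbf 1$ and $\hat\mu=0$. For each $u$, make $\lceil\bar B\iota/\alpha\rceil$ probes at uniform states. For all wide $i$, let $\hat p_{iu}$ be the average of $S\phi_i(s)\mathbf 1\{\text{low}\}$ over these probes.
2. For $\lambda=2^{-\lceil\log_2(1/\alpha)\rceil},\dots,\frac12,1$, run the following phase.
   - While some pair with wide $i$ passes, add it.
   - For each nonempty $I_j$ and each $u$, repeat the following *trial* until $n_j$ consecutive trials add nothing. Draw $i$ uniformly from $I_j$. If $\gamma_i\ge\alpha$, test $(i,u)$ with probability $\gamma_i$. A test makes $\lceil\iota/\gamma_i\rceil$ fresh probes at states drawn from $\phi_i$, sets $\hat p_{iu}$ to the fraction that are low, and adds the pair if it passes.
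3. Output the policy $\hat\pi$ that draws $u$ with probability proportional to $(\Phi\hat\mu)_{su}$ and then draws $a\sim\psi_u$. Where that row is zero, it uses any $u$.

### 4.2 Computation

The algorithm does not search over low-rank matrices or subsets of actions. It does compute centroids and inner products over the state space. These operations use no samples, and we make no claim about their run time.

## 5 Sample Complexity

### 5.1 Assumptions

Assumptions 1–3 are those of Chen et al. (2018). Write $C=\sqrt\tau$.

**Assumption 2** (Ergodicity). *Every stationary policy is ergodic, and $\frac1{CS}\le\nu^\pi(s)\le\frac CS$ for all $s$.*

**Assumption 3** (Mixing). *Under every stationary policy and from every state, the law after $t_{mix}$ steps is within total variation $1/4$ of $\nu^\pi$.*

We may then normalize $v^*$ so that $\|v^*\|_\infty\le2t_{mix}$ (Wang, 2017, Lemma 1). The upper bound needs only an approximate form of Definition 1.

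**Assumption 4** (Realizability With Error $\alpha$). *There are $v^\circ\in\mathcal V$ and $\tilde\mu\ge0$, of rank at most $k$ and total mass one, such that*
$$\|v^\circ-v^*\|_\infty\le\alpha t_{mix},\qquad\|\Phi\tilde\mu\Psi^\top-\mu^*\|_{1,1}\le\alpha,\qquad \tfrac1{CS}\le\xi:=\Phi\tilde\mu\mathbf 1\le\tfrac CS.$$

Under Assumptions 2 and 3, a rank-$k$ realizable MDP satisfies this for every $\alpha$. Let $\mu^\circ=\Phi\tilde\mu$, which is a distribution on pairs $(s,u)$. Since $\theta_i\phi_i\le\xi$, the quantities of Lemma 1 satisfy
$$\mu^\circ(s,u)\le C\kappa_u/S,\qquad\theta_i\le C/B_i,\qquad\tilde\mu_{iu}\le C\kappa_u/B_i. \tag{4}$$

For $\alpha,\delta\in(0,\frac12]$ and a large absolute constant $c_0$, set
$$\iota=c_0\log\frac{\tau DU}{\alpha\delta},\quad M=\Big\lceil3(D+1)\log\frac8\alpha\Big\rceil,\quad T=\Big\lceil\frac{8Ck(M+U\iota)}\alpha\Big\rceil,\quad n_j=\Big\lceil\frac{Ck|I_j|\iota}{2^j\alpha}\Big\rceil.$$

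### 5.2 The Upper Bound

**Theorem 1 (Upper Bound).** *Under Assumptions 1–4, with probability at least $1-\delta$, the algorithm uses $\tilde{\mathcal O}\big((\tau kD+\sqrt\tau\,U\chi)/\alpha^2\big)$ samples and returns a policy with*
$$\bar v^*-\bar v^{\hat\pi}=\tilde{\mathcal O}(\tau t_{mix}\alpha).$$
*In particular, under rank-$k$ realizability, $\tilde{\mathcal O}\big(\tau^3t_{mix}^2(kD+U\chi)/\epsilon^2\big)$ samples suffice for an $\epsilon$-optimal policy.*

We first record the properties of a probe. Its expected cost is at most $1+32\iota/\alpha$ samples. Let $p^+$ and $p^-$ be the probabilities that it is high and low. By Hoeffding's inequality, $|\hat g-g|\le\eta/4$ except with probability $2e^{-\iota}\le\alpha$. On that event, the probe is high if $\alpha\le\eta<4g/5$, and it is high only if $\eta<4g/3$. The same holds for low probes with $-g$. Hence
$$g_\pm\le2p^\pm+3\alpha,\qquad p^\pm\le2g_\pm+\alpha. \tag{5}$$

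Let $p(s,u)$ be the probability of a low probe under $(\hat v,\hat\rho)$. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *The bisection makes $\tilde{\mathcal O}(Ck(D+U)/\alpha)$ probes. With probability at least $1-\delta/2$, it ends with $\bar v^*-\hat\rho\le6\alpha H$ and $\mathbf E_{\mu^\circ}\,p\le15\alpha$.*

**Lemma 3.** *Suppose $\mathbf E_{\mu^\circ}\,p\le15\alpha$. With probability at least $1-\delta/4$, Algorithm 2 makes $\tilde{\mathcal O}((\tau kD+CU\chi)/\alpha)$ probes and $\mathbf E_s\mathbf E_{u\sim\hat\pi(s)}\,p(s,u)=\tilde{\mathcal O}(C\alpha)$.*

*Proof of Theorem 1.* By (1), (5) and Assumption 2,
$$\hat\rho-\bar v^{\hat\pi}=-H\,\mathbf E_{s\sim\nu^{\hat\pi}}\mathbf E_{u\sim\hat\pi(s)}\,g_{\hat v,\hat\rho}\le H\big(2C\,\mathbf E_s\mathbf E_{u\sim\hat\pi(s)}\,p+3\alpha\big).$$
Lemmas 2 and 3 now give the error bound. A probe costs $\tilde{\mathcal O}(1/\alpha)$ samples in expectation and $\tilde{\mathcal O}(1/\alpha^2)$ at most, so (2) gives the sample bound. □

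### 5.3 The Lower Bound

Let $N^*$ be the least $N$ with the following property. For every choice of at most $D$ state features and at most $U$ action features satisfying Assumption 1, some algorithm using at most $N$ samples achieves $\bar v^*-\mathbf E\bar v^{\hat\pi}\le\epsilon$ on every rank-$k$ realizable MDP satisfying Assumptions 2 and 3. The algorithm knows the features, has unlimited computation, and may output any stationary policy.

Apply Theorem 1 with accuracy and failure probability $\epsilon/2$, stopping the algorithm at its sample bound. This gives
$$N^*=\tilde{\mathcal O}\big(\tau^3t_{mix}^2(kD+U\sqrt{kD})/\epsilon^2\big).$$

**Theorem 2 (Lower Bound).** *For every $\vartheta>0$ there is $c>0$ such that, for $D\ge3$, $2\le k\le\min(D,U)$, $\tau\ge2$, $t_{mix}\ge1$ and $\epsilon\le1/400$,*
$$N^*\ge c\,\frac{t_{mix}}{\epsilon^2}\Big(k(D+U)+\frac{U\sqrt{kD}}{(DU)^\vartheta}\Big).$$

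Put $\Delta=100\epsilon\le\frac14$. A *bandit problem* consists of a finite set of contexts, a known family of nonempty subsets called *cells*, and a random payoff table $F(x,a)\in[-1,1]$. A query to $(x,a)$ returns an independent sign with mean $\Delta F(x,a)$.

We require that, for every realization of $F$, the contexts can be partitioned into cells so that each part has an action with payoff one throughout the part. At most $k$ actions may be used in total. The problem is *$n$-hard* if every algorithm with at most $n$ queries outputs a policy whose expected payoff at a uniform context is at most $0.9$.

**Lemma 4.** *An $n$-hard bandit problem with at most $(D-1)/2$ cells and at most $U$ actions implies $N^*>nt_{mix}/600$.*

Call two random tables *$n_0$-indistinguishable* if, for every adaptive procedure with at most $n_0$ queries, their transcripts are within total variation $0.1$.

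**Lemma 5.** *Split the contexts into $k'$ equal blocks and the actions into $U'\ge2$ candidate sets. In each block, independently mark a uniformly random candidate. Independently give each block-candidate pair a "planted" table if it is marked and a "null" table otherwise. Suppose these two laws are $n_0$-indistinguishable. Then an algorithm with at most $k'U'n_0/100$ queries plays a marked candidate at a uniform context with probability at most $0.8$.*

The main step is to hide a partition among known cells.

**Lemma 6.** *For all integers $h,h'\ge1$ there is $c_1\in(0,1]$ such that the following holds for all large integers $m$, with $q=m^h$. On a set $\mathcal X$ of size $q^{h'}$, there are at most $q^{2h+5}$ cells and a random function $f:\mathcal X\to\{\pm1\}$ such that:*

1. *$f$ is always constant on the parts of some partition of $\mathcal X$ into cells;*
2. *for every $\Delta\le\frac14$, $f$ and a uniformly random sign function are $(c_1q^h/\Delta^2)$-indistinguishable.*

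Lemmas 4 and 5 are proved in Appendix C, and Lemma 6 in Appendix D.

*Proof of Theorem 2.* First let each block be a single context, which is also a cell, and let each candidate be a single action. Take planted payoff $1$ and null payoff $0$. Pinsker's inequality allows $n_0=1/(50\Delta^2)$. Put $D'=\lfloor(D-1)/2\rfloor$. Lemmas 4 and 5, with $(k',U')=(D',k)$ and $(\min(k,D'),U)$, give the term $k(D+U)$.

Let $d=D/k$, and let $C_1$ be a large constant depending on $\vartheta$. If $U\le3$ or $\sqrt d\le C_1(DU)^\vartheta$, the second term is at most a constant times the first. So assume that $U\ge4$, $d\ge C_1^2$ and $U\le d^{1/(2\vartheta)}$.

Choose $h$ with $h/(2h+5)\ge\frac12-\vartheta$, and take the largest $m$ with $q^{2h+5}\le d/2$. Then $q^h=\Omega(d^{1/2-\vartheta})$, and $Uq^h\le q^{h'}$ for some $h'$ depending only on $\vartheta$. For large $C_1$, Lemma 6 applies.

Use $k'=\lfloor k/2\rfloor$ copies of $\mathcal X$ as blocks, each with its own cells. There are at most $D/4$ cells in total. Use $U'=\lfloor U/2\rfloor$ pairs of actions as candidates. In block $b$, the two actions of pair $u$ have payoffs $\pm f_{bu}(x)$. The planted law of $f_{bu}$ is that of Lemma 6, and the null law is uniform. The marked pairs supply the required partition, using at most $2k'\le k$ actions.

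Let $n=k'U'c_1q^h/(100\Delta^2)$. By Lemma 5, marked pairs contribute at most $0.8$ to the expected payoff after $n$ queries.

For unmarked pairs, let $z_{bux}$ be the mean of $f_{bu}(x)$ given the transcript, the marks and the planted tables. A query changes at most one of these martingales, by at most $4\Delta/3$ (see (9)). Hence $\mathbf E\sum z_{bux}^2\le2n\Delta^2$. The contribution of unmarked pairs is at most
$$\mathbf E\,\frac1{k'|\mathcal X|}\sum_{b,x}\max_u|z_{bux}|\le\sqrt{\frac{2n\Delta^2}{k'|\mathcal X|}}\le0.1 .$$
The problem is therefore $n$-hard. Since $kUd^{1/2-\vartheta}\ge U\sqrt{kD}\,(DU)^{-\vartheta}$, Lemma 4 completes the proof. □

In the MDPs that give the term $k(D+U)$, each state lies in the support of at most two features. So the bound of Theorem 1 for bounded overlap is also optimal in $D$, $U$, $k$ and $\epsilon$, up to logarithms.

### 5.4 Unknown Action Features

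**Corollary 1.** *Fix $\tau\ge2$ and $t_{mix}$. Suppose the MDP is realizable with $D\ge3$ known state features and $k$ unknown action features, where $2\le k\le\min(D,A)$. For $\epsilon\le1/400$, the minimax sample complexity is $(kD+A\sqrt{kD})/\epsilon^2$, up to logarithms and a factor $(DA)^{o(1)}$.*

*Proof.* The matrix $\tilde\mu\Psi^\top$ is nonnegative and has rank at most $k$, so Theorem 1 applies with the identity as action features. The instances of Theorem 2 use the identity and have at most $k$ nonzero coefficient columns. They are therefore realizable with $k$ unknown action features. □

With known action features the rate is $kD/\epsilon^2$. Up to the same factors, knowing them helps only when $A$ exceeds $\sqrt{kD}$.

## 6 Related Literatures

The model and assumptions come from Chen et al. (2018), who build on Wang (2017). Their bound is $\tilde{\mathcal O}(\tau^2t_{mix}^2D(U+c_\Phi^2)/\epsilon^2)$, where $c_\Phi$ measures the conditioning of $\Phi$. Bas-Serrano and Neu (2020) obtain faster optimization with known transitions under a coherence condition. Cheng et al. (2020) remove ergodicity from the tabular discounted analysis and extend it to linear parametrizations. None of these uses the rank of $\tilde\mu$. Without structure, $\Omega(SA\,t_{mix}/\epsilon^2)$ samples are necessary (Jin and Sidford, 2021).

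The closest results place low rank on values. Shah et al. (2020), Sam et al. (2023) and Stojanovic et al. (2024) obtain tabular bounds proportional to $S+A$. They assume low-rank $Q$ matrices or dynamics, together with anchor, incoherence or spikiness conditions. Jun et al. (2019) study bandits with a low-rank reward matrix. With identity features, Theorem 1 gives a bound proportional to $k(S+A)$ from the rank of the optimal policy, at the price of Assumption 2. Zhou and Mannor (2025) select a small action set for a family of environments under a sub-Gaussian process model. We know of no earlier bounds in terms of the rank of $\tilde\mu$.

Several tools are borrowed. Algorithm 1 combines constraint sampling (de Farias and Van Roy, 2004), centroid cuts (Grünbaum, 1960) and Exp3 (Auer et al., 2002). Its additive cost is in the spirit of Clarkson et al. (2012). The random threshold in a probe is a form of Levin's work investment strategy (see Goldreich, 2017). Algorithm 2 is a threshold version of greedy set cover (Chvátal, 1979; Badanidiyuru and Vondrák, 2014). Kong and Valiant (2018) found a square-root sample size for detecting linear structure from passive data. Martingales were used to analyze adaptive noisy queries by Girish et al. (2021).

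## 7 Summary

Low rank reduces the dimension factor of bilinear $\pi$ learning from $DU$ to $kD+U\sqrt{kD}$, and to $k(D+U)$ for features of bounded overlap. The square root is the cost of deciding whether an action is optimal on a set that the state features can describe.

Three questions remain. What is the optimal dependence on $\tau$ and $t_{mix}$? Can a streaming algorithm attain the rate? Finally, the features in the lower bound are nearly linearly dependent. Does the square root persist for well-conditioned features?

## A Proof of Lemma 2

Here and in Appendix B, we use $\mathrm{poly}(\tau,D,U,1/\alpha,\iota)$ events, each failing with probability at most $2e^{-\iota}$. The choice of $\iota$ covers their union. The probe count follows from the definition of $T$.

*Every $\rho\ge\bar v^*$ that is tried is accepted.* The Bellman equation gives $g_{v^*,\rho}\le0$, so we may assume $\hat g_{v^*,\rho}\le\eta/4$ in every probe. Let $\mathcal V_0=v^\circ+\frac\alpha8(\mathcal V-v^\circ)\subseteq\mathcal V$. Each $v\in\mathcal V_0$ has $\|v-v^*\|_\infty\le\frac32\alpha t_{mix}$. Hence $\hat g_{v,\rho}\le\eta/4+3\alpha/4\le\eta$.

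A high probe therefore gives a proper cut through the centroid that keeps $\mathcal V_0$. By Grünbaum's theorem, such a cut retains at most a $1-1/e$ fraction of the volume. The relative volume of $\mathcal V_0$ is at least $(\alpha/8)^{D+1}$, so there are at most $M$ cuts.

*Every accepted $\rho$ has $\mathbf E_{\mu^\circ}(g_{\hat v,\rho})_+\le5\alpha$.* Let $p_t(u)=\mathbf E_s\,p^+_{v_t,\rho}(s,u)$, and define
$$Y_t(u)=\frac{\mathbf 1\{u_t=u,\ \text{high}\}}{2Uq_t(u)}\in[0,1].$$
Its conditional mean is $p_t(u)/(2U)$. Since $e^x\le1+2x$ on $[0,1]$ and $y_u/\|y\|_1\le2q_t(u)$, a high probe multiplies $\|y\|_1$ by at most $1+2/U$. Thus $\sum_tY_t(u)=\log y_u\le\log U+2M/U$. By (2),
$$\sum_tp_t(u)\le8(M+U\iota)\le\frac{T\alpha}{Ck}\qquad\text{for every }u.$$
By (4) and Lemma 1, $\frac1T\sum_t\mathbf E_{\mu^\circ}p^+_{v_t,\rho}\le\alpha$. The claim follows from (5) and convexity of $(g_{v,\rho})_+$ in $v$.

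*Conclusion.* The lower endpoint of the bisection never exceeds $\bar v^*$, so $\hat\rho\le\bar v^*+\alpha$. Write $g=g_{\hat v,\hat\rho}$. By (1) and Assumption 4,
$$\big|\mathbf E_{\mu^\circ}g-(\bar v^*-\hat\rho)/H\big|\le\alpha.$$
This gives $\bar v^*-\hat\rho\le6\alpha H$ and $\mathbf E_{\mu^\circ}g\ge-2\alpha$. Hence $\mathbf E_{\mu^\circ}g_-\le7\alpha$, and (5) gives $\mathbf E_{\mu^\circ}p\le15\alpha$. □

## B Proof of Lemma 3

Let $W=\mathbf E_sw(s)$ and $p_{iu}=\mathbf E_{s\sim\phi_i}p(s,u)$. Adding $(i,u)$ lowers $W$ by exactly $\gamma_i/(\lambda B_i)\ge\alpha/B_i$. In particular, the numbers of additions and trials are always polynomially bounded.

Call $(i,u)$ *cheap* if $\gamma_i\ge\max(\alpha,p_{iu})$. By (2), every estimate used when $\gamma_i\ge\alpha$ satisfies $\hat p_{iu}\le2p_{iu}+\gamma_i$ and $p_{iu}\le2\hat p_{iu}+2\gamma_i$. So a cheap pair passes when examined, and an added pair has $p_{iu}\le8\gamma_i$. Within a phase, the set of cheap pairs can only shrink.

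*Progress in a phase.* At the end of a phase, no wide pair is cheap. Consider the trials for $I_j$ and $u$. A trial tests a cheap pair with probability $|I_j|^{-1}\sum\gamma_i$, where the sum is over $i\in I_j$ with $(i,u)$ cheap. If this exceeds $\iota/n_j$, then $n_j$ consecutive trials miss all such pairs with probability at most $e^{-\iota}$. So at the end of the phase,
$$\sum_{i\in I_j:\,(i,u)\text{ cheap}}\gamma_i\le\frac{2^j\alpha}{Ck}.$$

We can now bound $\lambda\xi^\top w=\sum_{i,u}\tilde\mu_{iu}\gamma_i$.

- The cheap pairs of each group contribute at most $\alpha$, by (4) and Lemma 1.
- Discarded indices contribute at most $\alpha$, since each has $\theta_i\le\alpha/D$.
- Pairs that are not cheap have $\gamma_i\le\alpha+p_{iu}$, so they contribute at most $16\alpha$.

There are $\mathcal O(\log(CD/\alpha))$ groups, so the total is at most $\iota\alpha$. Since $\xi\ge1/(CS)$, each phase ends with $\lambda W\le C\iota\alpha$.

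The first phase has $\lambda\le\alpha$, and the price then doubles. Thus every phase starts with $\lambda W\le\beta:=2C\iota\alpha$, and its additions satisfy
$$\sum_{\text{additions}}\gamma_i/B_i\le\beta. \tag{6}$$

*Quality of the policy.* Let $c(s)$ be the sum of $\bar\phi_i(s)$ over all additions, so that $w(s)\ge(1-c(s))_+$. When $c(s)>0$, the policy selects an addition with probability $\bar\phi_i(s)/c(s)$. Considering $c(s)\ge1$ and $c(s)<1$ separately gives
$$\mathbf E_{u\sim\hat\pi(s)}\,p(s,u)\le\sum_{\text{additions}}\bar\phi_i(s)p(s,u)+w(s).$$
The average of the right side over $s$ is $\sum p_{iu}/B_i+W$. There are at most $\iota$ phases, and the last has $\lambda=1$. By (6), this average is at most $8\iota\beta+\beta=\tilde{\mathcal O}(C\alpha)$.

*Number of probes.* By (6), a phase makes at most $2^{j+1}\beta/\alpha$ additions from $I_j$. It therefore makes at most $n_j(U+2^{j+1}\beta/\alpha)$ trials there. We have $2^j\le CD/\alpha$ and $k\sum_j|I_j|2^{-j}\le2\chi$. Summing over groups and phases gives $\tilde{\mathcal O}((\tau kD+CU\chi)/\alpha)$ trials.

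A trial makes at most $\iota+1$ probes in expectation and never more than $\lceil\iota/\alpha\rceil$. By (2), the same bound holds for probes. Step 1 adds $\tilde{\mathcal O}(U\chi/\alpha)$. □

## C Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let there be $D'$ cells. Put $t=\max(1,\lfloor t_{mix}/2\rfloor)\ge t_{mix}/3$, and let $\zeta>0$ be small. A state is a triple $(x,y,e)$ of a context, a sign and a tag $e\in\{0,\dots,2D'\}$. The reward is $\mathbf 1\{y=1\}$.

Number the pairs $i=(G,y)$ of a cell and a sign by $1,\dots,2D'$. Let $\upsilon_i=(1-\zeta)\,\mathrm{Unif}+\zeta\delta_i$ be a law on tags. Take $\Psi=I$ and
$$\phi_{(G,y)}=\mathrm{Unif}(G)\otimes\delta_y\otimes\upsilon_{(G,y)},\qquad\phi_0=\mathrm{Unif}\{y=1\}.$$
These $2D'+1\le D$ features are linearly independent, because their tag marginals are.

Given $F$ and its partition, define the transition under action $a$ as follows. With probability $1-1/t$, keep $y'=y$. Otherwise draw $y'$ with mean $\Delta F(x,a)$. Draw $x'$ uniformly, and draw $e'\sim\upsilon_{(G,y')}$, where $G$ is the part containing $x'$.

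All transition probabilities are positive. Any two rows differ in total variation by at most $1-3/(4t)$. The mixing time is thus at most $2t$, and it is one when $t=1$. This gives Assumption 3.

In stationarity, $\mathbf Ey=\Delta\mathbf E_{\mu^\pi}F$. Hence $S\nu^\pi$ lies between $\frac34(1-\zeta)$ and $\frac54(1+2D'\zeta)$. For small $\zeta$, this gives Assumption 2 with $\tau=2$.

The Bellman equation is solved by $v^*=t\mathbf 1\{y=1\}$ and $\bar v^*=(1+\Delta)/2$. The policy that plays the designated action $a(G)$ on each part $G$ is optimal. Its distribution is a mixture of the $\phi_{(G,y)}\otimes\delta_{a(G)}$. So the MDP is rank-$k$ realizable. For any $\pi$,
$$\bar v^*-\bar v^\pi=\frac\Delta2\,\mathbf E_{\mu^\pi}(1-F)\ge\frac\Delta3\,\mathbf E_s\mathbf E_{a\sim\pi(s)}(1-F).$$

Suppose $N^*\le nt/200$. Simulate the corresponding algorithm with uniform tags, making a bandit query only when $y'$ is redrawn. Uniform tags change the transcript law by at most $N^*\zeta$. By Markov's inequality, more than $n$ queries are needed with probability at most $1/200$, and in that case we stop. Averaging the output over $(y,e)$ gives a bandit policy with
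$$\mathbf E(1-F)\le3\epsilon/\Delta+2/200+2N^*\zeta.$$
For small $\zeta$ this is less than $0.1$, which contradicts $n$-hardness. □

*Proof of Lemma 5.* Put $\bar n=U'n_0/10$. At most a tenth of the blocks receive more than $\bar n$ queries, and they contribute at most $0.1$.

Fix a block, and stop the algorithm if it requests more than $\bar n$ queries there. Let $m_u$ be the output's average mass on candidate $u$ in this block, with $m_u=0$ after stopping. Let $N_u$ count the queries to that candidate in this block. Then $\sum_um_u\le1$ and $\sum_uN_u\le\bar n$.

The variable $Y_u=\max(m_u,\mathbf 1\{N_u>n_0\})$ can be computed with at most $n_0$ queries to the table of $u$, by simulating all other tables. Write $\mathbf E_u$ for expectation when $u$ is marked, and $\mathbf E_0$ when no candidate in this block is marked. Then
$$\frac1{U'}\sum_u\mathbf E_um_u\le0.1+\frac1{U'}\sum_u\mathbf E_0Y_u\le0.1+\frac1{U'}+\frac{\bar n}{U'n_0}\le0.7 .$$
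Adding the two contributions gives $0.8$. □

## D Proof of Lemma 6

We draw the hidden partition from a tree of nested choices and show that the likelihood ratio stays near one. Constants may depend on $h$ and $h'$, but not on $m$, $\Delta$ or the procedure.

### D.1 Construction

Each node $\omega$ of the tree carries a set $G_\omega$. The root has height $h+1$ and carries $\mathcal X$.

- A node of height at least two has $q$ colorings of $\mathcal X$, each with $qm$ colors.
- A node of height one has $q^2$ colorings, each with $q^2$ colors.

The child $\omega jc$ carries the points of $G_\omega$ that receive color $c$ in coloring $j$. The cells are the nonempty sets at the leaves. There are at most $(q^2m)^hq^4=q^{2h+5}$ of them.

Define a random sign function on $G_\omega$ recursively. At a leaf, it is a uniformly random constant. At an internal node, choose $j$ uniformly and use independent functions on the children $\omega jc$. Let $f$ be the function at the root. It has the first property of the lemma.

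Put $K=\lceil\log q\rceil$, $a_0=hh'$ and $a_1=h(2h+5)+1$. For large $m$, the colorings can be chosen with two properties.

**(a)** At each node, two distinct points receive the same color in at most $K$ colorings.

**(b)** Let $\mathcal N$ be any family of nodes of a common height in $\{1,\dots,h\}$, and write $\omega^-$ for the parent of $\omega$. For every $\Lambda:\mathcal X\to[0,1]$, viewed as a measure,
$$\sum_{\omega\in\mathcal N}\Big(\Lambda(G_\omega)-\frac{\Lambda(G_{\omega^-})}{2q}\Big)\le a_0\Lambda(\mathcal X)+a_1|\mathcal N|. \tag{7}$$

To see this, choose all colors independently and uniformly. For a given node and pair, (a) fails with probability at most $1/K!$. This decays faster than any power of $q$, so a union bound applies.

For (b), fix $\mathcal N$ and let
$$Z_x=\sum_{\omega\in\mathcal N}\Big(\mathbf 1\{x\in G_\omega\}-\frac{\mathbf 1\{x\in G_{\omega^-}\}}{2q}\Big).$$
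Condition on the colorings above the parents. Consider a coloring at a parent containing $x$, with $a$ of its children in $\mathcal N$. Its contribution to $\mathbf Em^{Z_x}$ is a factor $\big(1+\frac{(m-1)a}{qm}\big)m^{-a/(2q)}$, which is at most one for $m\ge8$. Hence $\mathbf Em^{Z_x}\le1$.

The $Z_x$ are independent and $m^{a_0}=|\mathcal X|$, so
$$\mathbf E\,m^{\sum_x(Z_x-a_0)_+}\le(1+1/|\mathcal X|)^{|\mathcal X|}\le e.$$
At each height there are at most $m^{(a_1-1)b}$ families of size $b$. By Markov's inequality, with probability $1-\mathcal O(1/m)$, every family satisfies
$$\sum_x(Z_x-a_0)_+\le a_1|\mathcal N|. \tag{8}$$
The left side of (7) is $\sum_x\Lambda(x)Z_x$, so (8) implies (b). Fix such colorings.

### D.2 Martingales Under the Null

It suffices to treat a deterministic procedure with $n\le c_1q^h/\Delta^2$ queries. All probabilities below refer to the uniform, or null, law of the sign function.

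The posterior under this law is a product measure. Let $z_x$ be the posterior mean at $x$. An answer $y$ at $x$ has conditional probability $(1+\Delta z_xy)/2\ge3/8$. It changes only $z_x$, by
$$dz_x=\frac{\Delta y(1-z_x^2)}{1+\Delta z_xy},\qquad|dz_x|\le\frac{4\Delta}3. \tag{9}$$

Let $L_\omega=\mathbf E_f\prod_{x\in G_\omega}(1+z_xf(x))$, where $f$ has the law defined at $\omega$. By Bayes' rule, $L_{\rm root}$ is the likelihood ratio of the transcript. At a node with $J$ colorings,
$$L_\omega=\frac1J\sum_j\prod_cL_{\omega jc}. \tag{10}$$

We use the stochastic domination notation of random matrix theory. Write $Y\prec b$ if, for all $\varepsilon,p>0$, we have $\Pr(|Y|>q^\varepsilon b)\le q^{-p}$ for all large $m$. For a process, $|Y|$ means its maximum norm over time. All such bounds below are uniform in nodes and points. They therefore hold simultaneously over polynomially many choices.

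Let $Y$ be a martingale in a Euclidean space, starting at zero, with quadratic variation $[Y]=\sum_t\|dY_t\|^2$. Then
$$Y\prec b\iff[Y]\prec b^2. \tag{11}$$
Indeed, assume either side. Stop just before any step at which some answer would push the corresponding quantity, $\|Y\|$ or $[Y]^{1/2}$, above $q^\varepsilon b$. The probability of stopping is at most $8/3$ times the probability of actually exceeding that level. Now apply Markov's inequality and the Burkholder–Davis–Gundy inequalities to the stopped martingale. These state that the $L_p$ norms of $\max\|Y\|$ and $[Y]^{1/2}$ agree up to constants depending only on $p$ (see Marinelli and Röckner, 2016).

Let $N_x$ count the queries at $x$ so far, and define the *load* $\Lambda(x)=\min(1,\Delta^2N_x)$. We have $[z_x]\le2\Delta^2N_x$. Also $[z_x]\prec1$ by (11), since $|z_x|\le1$. Thus, at all times and points,
$$[z_x]\le\Gamma\Lambda(x)\quad\text{for a random }\Gamma\prec1. \tag{12}$$

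Put $R=4a_1$. A node of height $\ell\ge1$ is *overloaded* when $\Lambda(G_\omega)>Rq^{\ell-1}$. Let $T_\omega\le n$ be the last time at which it is not overloaded. This is a stopping time, because the next query is determined by the past. The root is never overloaded, since $\Lambda(\mathcal X)\le c_1q^h$.

### D.3 A Linearized Likelihood Ratio

We define processes $\tilde L_\omega$ and $X_{\omega,x}$, for $x\in G_\omega$, from the leaves upward. At a leaf, $\tilde L_\omega=L_\omega$ and $X_{\omega,x}=\partial L_\omega/\partial z_x$.

At an internal node, let $c_j(x)$ be the color of $x$ in coloring $j$. Up to time $T_\omega$, set
$$\tilde L_\omega=\frac1J\sum_j\prod_c\tilde L_{\omega jc},\qquad X_{\omega,x}=\frac1J\sum_jV_j\Pi_j, \tag{13}$$
where $V_j=X_{\omega jc_j(x),x}$ and $\Pi_j=\prod_{c\ne c_j(x)}\tilde L_{\omega jc}$. After $T_\omega$, hold every $X_{\omega,x}$ fixed, and let a query at $x\in G_\omega$ change $\tilde L_\omega$ by $X_{\omega,x}\,dz_x$.

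The children in one coloring are disjoint, so a query moves at most one factor in each product in (13). Induction then gives two facts.

- $\tilde L_\omega$ starts at one. It moves only on queries at $x\in G_\omega$, and then by $X_{\omega,x}\,dz_x$.
- $X_{\omega,x}$ is a martingale starting at zero. It moves only on queries in $G_\omega\setminus\{x\}$.

In particular, by (a), a query moves at most $K$ of the $V_j$.

**Claim.** *At height $\ell\ge1$, $X_{\omega,x}\prec q^{-(\ell+1)/2}$. At height $\ell\ge2$, up to time $T_\omega$,*
$$\tilde L_{\omega jc}-1\prec q^{-1/2},\qquad\prod_c\tilde L_{\omega jc}-1\prec q^{-1/2}. \tag{14}$$

Since $X_{\omega,x}$ is fixed after $T_\omega$, we stop all processes at that time.

*Height one.* We first show that, for a fixed $G\subseteq G_\omega$ and a fixed law of sign functions $f$,
$$\mathbf E_f\prod_{x\in G}(1+z_xf(x))\prec1. \tag{15}$$
For a fixed $f$, the product is at most $\exp\sum_{x\in G}z_xf(x)$. Retain only the first $\lceil\Delta^{-2}\rceil$ increments of each $z_x$. This changes the sum by at most $2R$, because at most $R$ points have load one.

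What remains is a martingale with at most $2R/\Delta^2$ steps, at predictable times, each of size at most $4\Delta/3$. By Azuma's maximal inequality, its maximum has Gaussian tails with variance parameter $\mathcal O(R)$. So each moment of the maximal product is bounded by a constant. Jensen's inequality extends this to the average over $f$, which proves (15).

Each $\Pi_j$ has the form (15). If a query at $x'$ moves $V_j$, then $dV_j/dz_{x'}$ also has this form, with $G$ the leaf minus $\{x,x'\}$. By (a) and (12), the vector $V=(V_j)_j$ has $[V]\prec KR\prec1$. So $\|V\|_2\prec1$ by (11). Since $J=q^2$, Cauchy–Schwarz in (13) gives $X_{\omega,x}\prec q^{-1}$.

*Height $\ell\ge2$.* By induction, the children have $X\prec q^{-\ell/2}$ at all times. Fix $j$ and put $Y_c=\tilde L_{\omega jc}-1$. By (12),
$$\sum_c[Y_c]\prec q^{-\ell}\cdot Rq^{\ell-1}\prec q^{-1}.$$
Only one $Y_c$ moves at a time. So this sum is the quadratic variation of both the scalar $\sum_cY_c$ and the vector $(Y_c)_c$. By (11), $\sum_cY_c\prec q^{-1/2}$ and $\sum_cY_c^2\prec q^{-1}$. Expanding $\sum_c\log(1+Y_c)$ proves (14). It follows that $\Pi_j-1\prec q^{-1/2}$.

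Next, (11) gives $[V_j]\prec q^{-\ell}$. By (a),
$$\Big[\sum_jV_j\Big]\le K\sum_j[V_j]\prec q^{1-\ell}.$$
Applying (11) once more,
$$X_{\omega,x}=\frac1q\sum_jV_j+\frac1q\sum_jV_j(\Pi_j-1)\prec q^{-(\ell+1)/2}.$$
This proves the claim.

### D.4 Removing the Linearization

Consider the final time. Let $\mathcal N_\ell$ be the overloaded nodes of height $\ell$ that have no overloaded proper ancestor. Each contributes at least $Rq^{\ell-1}/2$ to the left side of (7). Since $a_1=R/4$,
$$|\mathcal N_\ell|\le\frac{4a_0\Lambda(\mathcal X)}{Rq^{\ell-1}}\le\frac{4a_0c_1}R\,q^{h+1-\ell}. \tag{16}$$

With probability $1-o(1)$, all the quantities in (14) have absolute value at most $0.01$. Assume this event. For nodes with no overloaded proper ancestor, define $e_\omega$ as follows:

- $e_\omega=1$ if $\omega$ is overloaded;
- $e_\omega=0$ if $\omega$ has height one and is not overloaded;
- $e_\omega=\frac2q\sum_{j,c}e_{\omega jc}$ at the remaining nodes of height at least two.

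We show by induction that $L_\omega\ge(1-e_\omega)\tilde L_\omega$. In the first case, $L_\omega\ge0$. In the second, $L_\omega=\tilde L_\omega$. In the third, every $\tilde L_{\omega jc}$ is positive and $\prod_c\tilde L_{\omega jc}\le2\tilde L_\omega$. Using (10), (13) and $\prod_c(1-e_c)_+\ge1-\sum_ce_c$, we get
$$L_\omega\ge\frac1q\sum_j\Big(1-\sum_ce_{\omega jc}\Big)\prod_c\tilde L_{\omega jc}\ge(1-e_\omega)\tilde L_\omega .$$

By (16),
$$e_{\rm root}=\sum_{\ell=1}^h|\mathcal N_\ell|\,(2/q)^{h+1-\ell}\le2^{h+3}a_0c_1/R.$$
Choose $c_1$ so that this is at most $0.04$. Since $\tilde L_{\rm root}\ge0.99$, we have $L_{\rm root}\ge0.95$ with probability $1-o(1)$. The total variation distance between the transcripts is $\mathbf E(1-L_{\rm root})_+\le0.05+o(1)$, which is at most $0.1$ for large $m$. □
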